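# Instance-Optimal Approximation of a Positive-Semidefinite Matrix from Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large positive-semidefinite (psd) matrix that changes by linear updates can be tracked with a small linear sketch. This paper determines how accurately the matrix can be reconstructed from such a sketch, for every spectrum and every unitarily invariant norm, up to absolute constant factors in storage and in error. The lower bound holds over the complex field. It covers all linear sketches and all reconstruction rules, including those designed with exact knowledge of the eigenvalues. A single algorithm, which knows neither the spectrum nor the norm, attains the bound from the Gaussian sketch $A\Omega$. The sketch behind the randomized Nyström method is therefore optimal for every spectrum. The Nyström formula is not: its spectral-norm error can exceed the optimum by a factor of order $\sqrt{n/k}$ for an $n\times k$ sketch.

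## 1 Motivation

Tropp, Yurtsever, Udell, and Cevher [14] track an $n\times n$ psd matrix $A$ through its product $A\Omega$ with a thin random matrix, and they reconstruct $A$ with a truncated Nyström formula. They prove a Schatten 1-norm bound whose worst-case scaling is optimal, and they show that the error falls when the eigenvalues decay. Their experiments then compare three methods, one spectrum at a time, by plotting error against storage.

These experiments raise a question that worst-case bounds cannot answer. For a given spectrum, what is the lowest curve that any method can achieve? The question has two parts.

**Choosing the Sketch.** The product $A\Omega$ is a very special linear map of $A$. The same storage could hold two-sided compressions, rank-one measurements, or unstructured linear functionals. It could also hold a sketch tailored to the expected eigenvalues. Is there a spectrum for which one of these choices does much better?

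**Choosing the Reconstruction.** The Nyström formula is one of many rules for processing $A\Omega$. Does it extract everything that the sketch contains? If not, can one rule be optimal for all spectra and all norms?

### 1.1 Notation and Background

Matrices are complex unless we say otherwise. The letters $c$ and $C$ denote positive absolute constants. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order, and $[\![M]\!]_r$ is a best rank-$r$ approximation of $M$. We write $\|\cdot\|_p$ for the Schatten $p$-norm, so $\|\cdot\|_2$ is the Frobenius norm.

Every unitarily invariant norm has the form $\|M\|_\Phi=\Phi(\sigma(M))$, where $\Phi$ is a norm on $\mathbb R^n$ that is invariant under permutations and sign changes. We use the inequalities of Weyl, Ky Fan, and Mirsky without further comment; see [1].

## 2 Sketching and Instance-Optimal Approximation

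**The Streaming Model.** A Hermitian matrix $A$ receives updates $A\leftarrow\alpha A+\beta H$, with $\alpha,\beta$ real and $H$ Hermitian. Our main interest is the psd case, but only the fixed-rank statements require it.

A *method of size $d$* consists of a sketch
$$
\mathcal S(A)=\big(\operatorname{tr}(M_1A),\dots,\operatorname{tr}(M_dA)\big)\in\mathbb R^d, \tag{2.1}
$$
with Hermitian $M_j$, and a Borel rule that maps $\mathcal S(A)$ to a Hermitian estimate $\hat A$. Both may be random, independently of $A$. The sketch is stored with infinite precision, and computation is free. For the role of linear sketches in this model, see [9].

**The Error Profile.** Let $\lambda$ be the spectrum of $A$, and fix a median $\theta$ of its entries. Let $\mu_1\ge\dots\ge\mu_n$ be the numbers $|\lambda_i-\theta|$ in decreasing order. For an integer $k\ge1$, define
$$
\tau_k=\Big(\frac1k\sum_{i>k}\mu_i^2\Big)^{1/2},
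\qquad
\mathcal E_k(\lambda;\Phi)=\Phi\big(\min\{\mu_1,\tau_k\},\dots,\min\{\mu_n,\tau_k\}\big). \tag{2.2}
$$
If $A$ is psd with rank at most $n/2$, we can take $\theta=0$ and $\mu=\lambda$.

The number $\tau_k$ acts as a noise floor. We show that about $nk$ measurements determine the components above the floor to accuracy $\tau_k$, and that the components below it are lost.

**Summary of Contributions.**

1. For every spectrum and norm, every method of size $nk$ has error at least $c\,\mathcal E_{320k}$ with constant probability (Theorem 4.1). This is the main result.
2. One algorithm has error at most $C\mathcal E_k$ in all the norms at once, using a Gaussian sketch with $20k$ columns (Theorem 4.2).
3. That algorithm is therefore instance optimal, and so is its fixed-rank psd version (Corollary 4.3).

**Related Work.** Lower bounds for streaming low-rank approximation appear in [2, 5, 7, 13]. Each uses a specially constructed hard family. Price and Xun [13], for example, prove that mergeable summaries need $\Omega(n^2/R^2)$ bits to find the top eigenvector when only the ratio $R=\lambda_1/\lambda_2$ is prescribed. Epperly and Webber [6] identify the best random embedding for standard reconstruction formulas in the worst case. We know of no earlier bound for general linear sketches that holds for each spectrum.

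Lower bounds for real-valued sketches commonly hide a signal under additive Gaussian noise [10, 12]. That device is unavailable here. The matrices with a given spectrum form a curved set of positive codimension, and the measurements are exact.

Our lower bound integrates by parts in the manner of the van Trees inequality, which Wahl [17] developed on compact groups for the estimation of principal subspaces. Its key estimate adapts the Chern–Weil identity for holomorphic subbundles, as used by Uhlenbeck and Yau [16]. We prove the version we need directly.

The algorithm is assembled from known parts. The two-sided reconstruction comes from [5, 11, 15], and its analysis follows [8]. Spectral shifts appear in [18], and thresholding at the noise level is standard in matrix estimation [3]. What is new is that this combination cannot be improved.

## 3 Implementation

Draw a standard Gaussian matrix $\Omega=[\Omega_0\ \Omega_1\ \Omega_2\ \Omega_3]$ whose blocks have $6k$, $4k$, $8k$, and $2k$ columns. Maintain $Y=A\Omega=[Y_0\ Y_1\ Y_2\ Y_3]$ as in [14]. If $20k\ge n$, we recover $A=Y\Omega^\dagger$ exactly and set $\hat A=A$. Otherwise we proceed as follows.

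**Algorithm 1 (Reconstruction).**

1. *Center.* Compute a thin QR factorization $\Omega_0=Q_0R_0$. Let $\hat\theta$ be the $3k$th largest eigenvalue of $Q_0^*AQ_0=Q_0^*Y_0R_0^{-1}$. Put $Z_i=Y_i-\hat\theta\,\Omega_i$.
2. *Reconstruct.* Let $Q$ have $4k$ orthonormal columns whose span contains the range of $Z_1$. Put
$$B'=Q(\Omega_2^*Q)^\dagger Z_2^*,\qquad \tilde B=(B'+B'^*)/2 .$$
3. *Estimate the error.* Put $\hat\tau=40k^{-1/2}\|Z_3-\tilde B\Omega_3\|_\infty$.
4. *Threshold.* Form $\hat B$ from $\tilde B$ by setting to zero every eigenvalue of modulus at most $\hat\tau$. Return $\hat A=\hat\theta\,\mathrm I+\hat B$.

**Fixed-Rank Output.** To obtain a psd approximation $\hat A_r$ of rank at most $r$, keep the $r$ largest eigenvalues of $\hat A$ and replace any negative ones by zero.

**Computational Costs.** The matrix $\tilde B$ has rank at most $8k$ and is kept in factored form. Algorithm 1 uses $O(kn)$ storage and $O(k^2n)$ arithmetic, the same orders as the Nyström method.

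## 4 Theoretical Results

**A Lower Bound for Every Spectrum.** The first result concerns a matrix with prescribed eigenvalues and uniformly random eigenvectors.

**Theorem 4.1 (All Linear Sketches).** *Fix $\lambda\in\mathbb R^n$, and let $A=U\operatorname{diag}(\lambda)U^*$, where $U$ is a Haar unitary matrix. Consider any method of size $d\le nk$; it may depend on $\lambda$. For each $s\le n$,*
$$
\mathbb P\Big\{\sigma_{\lceil s/200\rceil}(A-\hat A)\ge \tfrac1{8000}\min\{\mu_s,\tau_{320k}\}\Big\}\ge\frac12. \tag{4.1}
$$
*For each unitarily invariant norm,*
$$
\mathbb P\big\{\|A-\hat A\|_\Phi\ge c\,\mathcal E_{320k}(\lambda;\Phi)\big\}\ge\frac13. \tag{4.2}
$$

The proof occupies Apps. A.1–A.4. We rotate the leading eigenvectors and cancel the effect on the sketch by rotating many eigenvectors from the tail. The cancellation must be exact, and it must vary smoothly with $U$. This is delicate because the measurements can be arbitrarily ill conditioned. Proposition A.2 shows that the required smoothness depends only on the number of measurements.

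**A Matching Upper Bound.**

**Theorem 4.2 (The Gaussian Sketch).** *Let $A$ be Hermitian with spectrum $\lambda$. With probability at least $0.9$, Algorithm 1 satisfies*
$$
\|A-\hat A\|_\Phi\le C\,\mathcal E_k(\lambda;\Phi) \tag{4.3}
$$
*for all unitarily invariant norms. If $A$ is psd, then on the same event, for all $r$ and $\Phi$,*
$$
\|A-\hat A_r\|_\Phi\le\|A-[\![A]\!]_r\|_\Phi+2C\,\mathcal E_k(\lambda;\Phi). \tag{4.4}
$$

The proof is in App. A.5.

**Instance Optimality.** Together, the theorems compare Algorithm 1 with every other method.

**Corollary 4.3.** *Fix a spectrum $\lambda$ and a norm $\Phi$. Suppose that some method of size $nk$ has error at most $\eta$, with probability at least $3/4$, on each matrix with spectrum $\lambda$. Then Algorithm 1 with parameter $320k$ has error at most $C\eta$, with probability at least $0.9$, on each such matrix. If $\lambda\ge0$ and the competing method returns matrices of rank at most $r$, the conclusion also holds for $\hat A_r$.*

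*Proof.* Average the hypothesis over $U$ and compare with (4.2). This gives $\eta\ge c\,\mathcal E_{320k}$. In the fixed-rank case we also have $\eta\ge\|A-[\![A]\!]_r\|_\Phi$. Now apply Theorem 4.2. ∎

**The Real Field.** Theorem 4.2 holds for real matrices with the same proof. Theorem 4.1 holds for real symmetric matrices, with different constants, when every eigenvalue has even multiplicity (App. A.6). We have not proved it for other real spectra.

## 5 Performance on Model Spectra

We evaluate the profile in three cases. These are calculations, and we report no experiments.

**Schatten Norms with $1\le p\le2$.** Put $P=\sum_{i>k/2}\mu_i^p$. Then $\mu_k^p\le2P/k$ and $\tau_k^2\le\mu_k^{2-p}P/k$, so $\tau_k^p\le 2P/k$. Since also $\mu_{2k+1}\le\tau_k$,
$$
\sum_{i>2k}\mu_i^p\le\mathcal E_k^p\le3\sum_{i>k/2}\mu_i^p .
$$
In these norms, $nk$ measurements are worth as much as a best approximation of $A-\theta\mathrm I$ with rank of order $k$. For psd matrices with $\theta=0$, the Nyström approximation attains this level in the Schatten 1-norm [14, Thm. A.1]. It is therefore instance optimal in the norm for which it was analyzed.

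**Polynomial Decay.** Let $\lambda_i=i^{-a}$ with $a>0$, and let $k\le n/8$. In the spectral norm, $\mathcal E_k\asymp\min\{1,\tau_k\}$. Up to factors that depend on $a$:

| Decay | $\tau_k$ |
|---|---|
| $a>1/2$ | $k^{-a}$ |
| $a=1/2$ | $\sqrt{\log(n/k)/k}$ |
| $a<1/2$ | $n^{1/2-a}k^{-1/2}$ |

When $a>1/2$, a sketch with $O(nr)$ entries gives a rank-$r$ approximation within a constant factor of the best spectral-norm error. When $a\le1/2$ and both $r$ and $n/r$ tend to infinity, no linear sketch of that size does.

**A Spike over a Flat Tail.** Let $A=\operatorname{diag}(m,1,\dots,1,0,\dots,0)$, with $m\le n/2-1$ ones. By (4.4), the matrix $\hat A_1$ has spectral-norm error $O(1+\sqrt{m/k})$.

Now consider the Nyström approximation $\hat A^{\rm nys}=Y(\Omega^*Y)^\dagger Y^*$ with $\ell\le m/2$ Gaussian columns. Let $\omega^*$ be the first row of $\Omega$, and let $G$ contain the next $m$ rows. The Sherman–Morrison formula gives
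$$
(A-\hat A^{\rm nys})_{11}=\frac1{1/m+\xi},\qquad \xi=\omega^*(G^*G)^{-1}\omega,\qquad \mathbb E\,\xi=\frac{\ell}{m-\ell}.
$$
By Markov's inequality, the error is at least $m/(21\ell)$ with probability at least $0.9$. Rank truncation only increases this entry. With $\ell=20k$ and $m\asymp n$, the Nyström formula loses a factor of order $\sqrt{n/k}$ against Algorithm 1 on the same sketch.

**Conclusions.** The profile (2.2) describes the tradeoff between storage and error for every complex Hermitian spectrum. Neither a different linear sketch nor advance knowledge of the eigenvalues can improve on the Gaussian sketch by more than constant factors. The reconstruction rule can matter much more. Our constants are large and unoptimized, and the results concern the total error rather than its excess over the best rank-$r$ error.

## A Details of the Theoretical Analysis

### A.1 Calculus on the Unitary Group

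For a skew-Hermitian matrix $K$ and a smooth function $f$ on the unitary group, put
$$D_Kf(U)=\tfrac{d}{dt}f(Ue^{tK})\big|_{t=0}.$$
Extend $X\mapsto D_X$ complex-linearly to all $n\times n$ matrices. Each $D_X$ obeys the product rule and the chain rule, and
$$
D_XU=UX,\qquad D_XU^*=-XU^*,\qquad [D_X,D_{X'}]=D_{[X,X']}.
$$
Invariance of Haar measure gives $\mathbb E\,D_Xf=0$. Hence the adjoint of $D_X$ in $L^2$ is $D_{X^*}$.

Write $E_{ab}$ for the matrix units and $D_{ab}=D_{E_{ab}}$. Let $(K_\alpha)$ be an orthonormal basis of the real space of skew-Hermitian matrices. Both $(K_\alpha)$ and $(E_{ab})$ are orthonormal bases of $\mathbb C^{n\times n}$. Therefore, for array-valued $f$,
$$
\|\nabla f\|_2^2:=\sum_\alpha\|D_{K_\alpha}f\|_2^2=\sum_{a,b}\|D_{ab}f\|_2^2,
\qquad
\sum_\alpha K_\alpha\otimes K_\alpha=-\sum_{a,b}E_{ab}\otimes E_{ba}. \tag{A.1}
$$
We abbreviate $\operatorname{rms}(f)=(\mathbb E\|f\|_2^2)^{1/2}$.

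A smooth matrix-valued function $X(U)$ defines a derivation $D_X=\sum_{a,b} X_{ba}D_{ba}$. Put $\operatorname{div}X=\sum_{a,b} D_{ba}X_{ba}$. The product rule gives
$$
\mathbb E\,D_Xf=-\mathbb E\,[f\operatorname{div}X]. \tag{A.2}
$$
We need a standard inequality of Bochner type.

**Proposition A.1 (Divergence).** $\operatorname{rms}(\operatorname{div}X)\le\operatorname{rms}(\nabla X)+\sqrt n\,\operatorname{rms}(X)$.

*Proof.* Use the $L^2$ inner product. Take adjoints and commute the two derivatives:
$$
\begin{aligned}
\mathbb E|\operatorname{div}X|^2&=\sum_{a,b,a',b'}\langle X_{ba},D_{ab}D_{b'a'}X_{b'a'}\rangle\\
&=\sum_{a,b,a',b'}\langle D_{a'b'}X_{ba},D_{ab}X_{b'a'}\rangle
+\sum_{a,b,a'}\langle X_{ba},D_{aa'}X_{ba'}\rangle
-\sum_{a,b,b'}\langle X_{ba},D_{b'b}X_{b'a}\rangle .
\end{aligned}
$$
By Cauchy–Schwarz, the first sum has modulus at most $\operatorname{rms}(\nabla X)^2$. Each of the other two has modulus at most $\sqrt n\operatorname{rms}(X)\operatorname{rms}(\nabla X)$. ∎

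### A.2 Smoothness of the Measured Subspace

Fix Hermitian matrices $M_1,\dots,M_d$ and disjoint, nonempty index sets $I$ and $J$. Define a linear map $T=T(U):\mathbb C^d\to\mathbb C^{J\times I}$ by
$$
Tx=\sum_j x_j\,(U^*M_jU)_{J\times I}.
$$
Its range consists of the directions in the $J\times I$ block, in the eigenbasis of $A$, that the sketch measures. For $\varepsilon>0$, put
$$
\Sigma=T^*T+\varepsilon\mathrm I,\qquad \Pi=T\Sigma^{-1}T^*.
$$
The operator $\Pi$ is a smooth approximation of the projector onto this range. It satisfies
$$
0\preceq\Pi\preceq\mathrm I,\qquad \operatorname{tr}\Pi\le d,\qquad \|T^*(\mathrm I-\Pi)\|_\infty\le\sqrt\varepsilon. \tag{A.3}
$$
The next bound depends neither on $\varepsilon$ nor on the matrices $M_j$.

**Proposition A.2 (Energy Bound).** *For each $b\in J$ and $a\in I$,*
$$
\mathbb E\|\Pi E_{ba}\|_2^2\le\frac{d}{|I||J|},
\qquad
\mathbb E\|\nabla(\Pi E_{ba})\|_2^2\le\frac{8nd}{|I||J|}.
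$$

*Proof.* Let a prime denote $D_{K_\alpha}$, and put $f=\log\det\Sigma$. Then
$$f''=\operatorname{tr}(\Sigma^{-1}\Sigma'')-\operatorname{tr}[(\Sigma^{-1}\Sigma')^2].$$
Substitute $\Sigma'=T'^*T+T^*T'$ and $\Sigma''=T''^*T+2T'^*T'+T^*T''$ to obtain
$$
\tfrac12f''=\operatorname{Re}\operatorname{tr}(\Sigma^{-1}T^*T'')
+\|(\mathrm I-\Pi)^{1/2}T'\Sigma^{-1/2}\|_2^2
-\operatorname{Re}\operatorname{tr}\big[(\Sigma^{-1}T^*T')^2\big]. \tag{A.4}
$$
We sum this identity over $\alpha$.

*The first term.* For $\tilde M=U^*MU$, we have $D_X\tilde M=[\tilde M,X]$. By (A.1),
$$
\sum_\alpha[[\tilde M,K_\alpha],K_\alpha]=-2n\tilde M+2\operatorname{tr}(M)\,\mathrm I .
$$
The identity matrix vanishes on the block $J\times I$, so $\sum_\alpha T''=-2nT$. The first term therefore sums to $-2n\operatorname{tr}\Pi\ge-2nd$.

*The last term.* The trace is complex bilinear in its two copies of $T'$. By (A.1),
$$
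\sum_\alpha\operatorname{tr}\big[(\Sigma^{-1}T^*T')^2\big]
=-\sum_{i,j}\operatorname{tr}\big[\Sigma^{-1}T^*(D_{ij}T)\,\Sigma^{-1}T^*(D_{ji}T)\big]. \tag{A.5}
$$
The commutator $[\tilde M,E_{ij}]$ is supported on row $i$ and column $j$. Thus $D_{ij}T=0$ unless $i\in J$ or $j\in I$. Since $I$ and $J$ are disjoint, a summand in (A.5) vanishes unless $i,j\in I$ or $i,j\in J$.

Apply (A.1) within each of these two diagonal blocks. It shows that the left side of (A.5) is unchanged if we sum only over an orthonormal basis of the skew-Hermitian matrices $K=K_I\oplus K_J$. For such $K$, we have $T'=RT$, where $R(Y)=YK_I-K_JY$ is a skew-adjoint operator on $\mathbb C^{J\times I}$. Consequently,
$$
\operatorname{tr}\big[(\Sigma^{-1}T^*T')^2\big]=\operatorname{tr}[(\Pi R)^2]=-\|\Pi^{1/2}R\,\Pi^{1/2}\|_2^2\le0 .
$$
So the last term of (A.4), including its sign, has a nonnegative sum.

*Conclusion.* Take expectations in (A.4). Since $\mathbb Ef''=0$,
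$$
\mathbb E\sum_\alpha\|(\mathrm I-\Pi)^{1/2}T'\Sigma^{-1/2}\|_2^2\le2nd .
$$
The derivative $\Pi'$ is the sum of $(\mathrm I-\Pi)T'\Sigma^{-1}T^*$ and its adjoint. Both $(\mathrm I-\Pi)^{1/2}$ and $\Sigma^{-1/2}T^*$ are contractions. Hence $\mathbb E\|\nabla\Pi\|_2^2\le8nd$. By (A.3), we also have $\|\Pi\|_2^2\le d$.

Finally, permute the columns of $U$ within $I$ and within $J$. This operation preserves Haar measure and the norm of the gradient. It conjugates $\Pi$ by the corresponding permutation of the basis $(E_{ba})$. All $|I||J|$ basis elements therefore contribute equally to $\mathbb E\|\Pi\|_2^2$ and to $\mathbb E\|\nabla\Pi\|_2^2$. ∎

### A.3 Rotations that the Sketch Cannot See

In the next result, $S$ indexes the eigenvectors that we rotate, and $J$ indexes the directions in which they move. The groups $H_l$ index the eigenvectors that cancel the change in the sketch.

**Proposition A.3 (Separated Groups).** *Let $A$ be as in Theorem 4.1. Let $J,S,H_1,\dots,H_q$ be disjoint index sets, where $q\ge1$ and the $H_l$ may be empty. Assume that*
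$$
1\le|S|\le|J|,\qquad |J|\ge n/5,\qquad |J|\cdot|S\cup H_l|\ge16d\quad\text{for each }l .
$$
*Let $\gamma,\delta_1,\dots,\delta_q>0$. For every $b\in J$, assume that $|\lambda_a-\lambda_b|\ge\gamma$ when $a\in S$, and that $|\lambda_a-\lambda_b|\ge\delta_l$ when $a\in H_l$. Put $\Delta=(\sum_l\delta_l^2)^{1/2}$ and $t_0=\min\{\gamma,\Delta\}$. Then every method of size $d$ satisfies*
$$
\mathbb P\big\{\sigma_{\lceil|S|/40\rceil}(A-\hat A)>t_0/4000\big\}\ge1/2 .
$$

*Proof.* By conditioning, we may assume that the method is deterministic. Put $t=t_0/100$, and define
$$
W=U^*\big(\mathrm I-\mathrm i\,(A-\hat A)/t\big)^{-1}U,
\qquad
w_S=\frac1{|S|}\sum_{a\in S}W_{aa},
\qquad
w_J=\frac1{|J|}\sum_{b\in J}W_{bb}.
$$
The matrix $W$ is a contraction. If the estimate is accurate, then $w_S$ and $w_J$ are close to one. We will prove that
$$
|\mathbb E\,w_Sw_J|\le0.32 . \tag{A.6}
$$

The left side of (A.6) is the modulus of the expectation of a bounded continuous function of $(U,\hat A)$. Every Borel rule is a limit, in probability under the law of $\mathcal S(A)$, of smooth rules with compact support. So it suffices to prove (A.6) when $\hat A$ is such a function of the sketch.

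*Step 1: Construction.* Let $\Pi_l$ be the operator of App. A.2 for the sets $J$ and $I=S\cup H_l$. We regard its values as $n\times n$ matrices, padded with zeros. Fix $(b,a)\in J\times S$. With weights $\pi_l=\delta_l^2/\Delta^2$, define
$$
Y=\sum_l\pi_l(\mathrm I-\Pi_l)E_{ba}=E_{ba}-\sum_l\pi_l\,\Pi_lE_{ba}.
$$
Put $X_{ij}=Y_{ij}/(\lambda_j-\lambda_i)$ for $i\in J$ and $j\in S\cup H_1\cup\dots\cup H_q$. Put $X_{ij}=0$ otherwise. Then
$$
D_XA=U[X,\operatorname{diag}(\lambda)]U^*=UYU^* .
$$
The $j$th measurement has derivative $\operatorname{tr}(U^*M_jU\,Y)$. By (A.3), this has modulus at most $\sqrt\varepsilon$. The chain rule shows that $D_X\hat A\to0$ uniformly as $\varepsilon\to0$.

*Step 2: Size and divergence.* Proposition A.2 gives
$$
\operatorname{rms}(\Pi_lE_{ba})^2\le1/16,\qquad \operatorname{rms}(\nabla(\Pi_lE_{ba}))^2\le n/2 .
$$
The weights sum to one. Therefore $\|Y\|_2\le1$, $\operatorname{rms}(Y-E_{ba})\le1/4$, and $\operatorname{rms}(\nabla Y)^2\le n/2$.

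Split $X$ into the columns indexed by $S$ and those indexed by each $H_l$. Only the $l$th summand of $Y$ contributes to the columns in $H_l$. Since $\sum_l\pi_l^2/\delta_l^2=\Delta^{-2}$,
$$
\operatorname{rms}(X)^2\le\frac1{\gamma^2}+\frac1{16\Delta^2}\le\Big(\frac{1.04}{t_0}\Big)^2,
\qquad
\operatorname{rms}(\nabla X)^2\le\frac n2\Big(\frac1{\gamma^2}+\frac1{\Delta^2}\Big)\le\frac n{t_0^2}.
$$
Proposition A.1 now gives $\operatorname{rms}(\operatorname{div}X)\le2.04\sqrt n/t_0$.

*Step 3: Integration by parts.* Differentiating the definition of $W$, we find that
$$
D_XW=[W,X]+\frac{\mathrm i}t\,WYW+o(1)\qquad(\varepsilon\to0).
$$
Apply (A.2) with $f=W_{ba}$. Since $|[W,X]_{ba}|\le2\|X\|_2$,
$$
|\mathbb E\,(WYW)_{ba}|\le\frac t{t_0}\Big(2.08+2.04\sqrt n\,\operatorname{rms}(W_{ba})\Big)+o(1).
$$
We have $(WE_{ba}W)_{ba}=W_{bb}W_{aa}$. Replacing $Y$ by $E_{ba}$ changes the expectation by at most $1/4$. Let $\varepsilon\to0$ to obtain
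$$
|\mathbb E\,W_{bb}W_{aa}|\le\frac14+\frac1{100}\Big(2.08+2.04\sqrt n\,\operatorname{rms}(W_{ba})\Big).
$$
Each column of $W$ has length at most one. The average of $\operatorname{rms}(W_{ba})$ over $b\in J$ is therefore at most $|J|^{-1/2}\le\sqrt{5/n}$. Averaging over $(b,a)$ proves (A.6), because $2.08+2.04\sqrt5<7$.

*Step 4: From the resolvent to singular values.* The matrix $W$ is normal, with eigenvalues $1/(1-\mathrm ix)$ for real $x$. These lie in the disk $|w-\frac12|\le\frac12$, and so do $w_S$ and $w_J$. Each has nonnegative real part and imaginary part of modulus at most $1/2$. Hence $\operatorname{Re}(w_Sw_J)\ge-1/4$ always.

Let $\rho$ be the probability of the event $\sigma_{\lceil|S|/40\rceil}(A-\hat A)\le t/40$. We have $\sigma_i(\mathrm I-W)\le\min\{1,\sigma_i(A-\hat A)/t\}$. On this event, Ky Fan's inequality and $|S|\le|J|$ give
$$
\max\{|1-w_S|,|1-w_J|\}\le\frac1{|S|}\sum_{i\le|S|}\sigma_i(\mathrm I-W)\le\frac1{40}+\frac1{40}.
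$$
Thus $\operatorname{Re}(w_Sw_J)\ge0.9$ on the event. By (A.6), $0.9\rho-0.25(1-\rho)\le0.32$, which forces $\rho<1/2$. ∎

### A.4 Proof of Theorem 4.1

Fix $s$. We may assume that $\mu_s>0$ and $\tau_{320k}>0$, so $n>320k$. Put $p=80k$.

Let $\nu_i=(\lambda_i-\theta)_+$. Let $\nu_i'$ list the numbers $(\theta-\lambda_i)_+$ in decreasing order. Extend both sequences by zeros. Removing the $4p$ largest deviations leaves no more mass than removing $2p$ from each side:
$$
\sum_{i>4p}\mu_i^2\le\sum_{i>2p}\nu_i^2+\sum_{i>2p}\nu_i'^2 .
$$
After replacing $A$ by $-A$ if necessary, we may assume that
$$
\sum_{i>2p}\nu_i^2\ge\frac12\sum_{i>4p}\mu_i^2=2p\,\tau_{320k}^2 . \tag{A.7}
$$

*Choosing $J$ and $S$.* Put $h=\lfloor n/2\rfloor$, $j=\lfloor n/4\rfloor$, and $s'=\lceil s/5\rceil$. Since $n>320$, we have $j\ge n/5$ and $s'\le j$. There are two cases.

- If $\theta-\lambda_{h+j}\le\mu_s/2$, let $J=\{h+1,\dots,h+j\}$. Let $S$ consist of $s'$ indices with $|\lambda_a-\theta|\ge\mu_s$.
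- Otherwise, let $J=\{h+j+1,\dots,h+2j\}$ and $S=\{1,\dots,s'\}$.

In both cases we can take $\gamma=\mu_s/2$. Moreover, $\lambda_b\le\theta$ for all $b\in J$, and $p|J|\ge16nk\ge16d$.

*Choosing the groups.* If $|S|\ge p$, take a single empty group with $\delta_1=\gamma$. Then $t_0=\mu_s/2$.

If $|S|<p$, list the indices $a\notin S$ with $\nu_a>0$ in increasing order. Divide the list into consecutive groups $H_l$ of size $p$, discarding an incomplete last group. Let $\delta_l=\min_{a\in H_l}\nu_a$. Then $\delta_l\ge\nu_{(l+1)p}$ when the $l$th group exists, and $\nu_{(l+1)p}=0$ when it does not. By monotonicity and (A.7),
$$
\Delta^2\ge\sum_{l\ge1}\nu_{(l+1)p}^2\ge\frac1p\sum_{i>2p}\nu_i^2\ge2\tau_{320k}^2 .
$$
In particular, at least one group exists.

In either case $t_0\ge\frac12\min\{\mu_s,\tau_{320k}\}$. Since $\lceil s'/40\rceil=\lceil s/200\rceil$, Proposition A.3 gives (4.1).

*Passing to norms.* Put $e_s=\min\{\mu_s,\tau_{320k}\}$, and assume that $e\ne0$. By duality, there is a vector $y\ge0$ with $\langle y,e\rangle=\Phi(e)$ and $\langle y,x\rangle\le\Phi(x)$ for all $x$. Let $\chi_s$ be the indicator of the event in (4.1), and put
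$$Z=\frac1{\Phi(e)}\sum_sy_se_s\chi_s.$$
Then $0\le Z\le1$ and $\mathbb EZ\ge1/2$. It follows that $\mathbb P\{Z\ge1/4\}\ge1/3$.

The vector $x$ with entries $x_s=\sigma_{\lceil s/200\rceil}(A-\hat A)$ repeats each singular value at most 200 times. Therefore
$$
200\,\|A-\hat A\|_\Phi\ge\Phi(x)\ge\langle y,x\rangle\ge\frac{Z\,\Phi(e)}{8000}.
$$
This proves (4.2). ∎

### A.5 Proof of Theorem 4.2

We may assume that $n>20k$. We use standard facts about an $N\times\ell$ Gaussian matrix $\Gamma$, real or complex [4; 8, Sec. 10 and App. A]. For a fixed matrix $M$, each of the following holds with probability at least $0.99$:

- (G1) $\|M\Gamma\|_\infty\le C(\sqrt\ell\,\|M\|_\infty+\|M\|_2)$.
- (G2) $\|M\Gamma\|_2\le C\sqrt\ell\,\|M\|_2$.
- (G3) $\sigma_\ell(\Gamma)\ge c\sqrt N$, provided that $N\ge2\ell$.

The proof uses seven such events and one chi-square event. Each is taken conditionally on the earlier blocks of $\Omega$. All eight hold with probability at least $0.9$.

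Define the norm $[M]=\|M\|_\infty+k^{-1/2}\|M\|_2$. If $M$ has rank at most $4k$, then $[M]\le3\|M\|_\infty$. Split
$$A-\theta\mathrm I=L+H,\qquad L=[\![A-\theta\mathrm I]\!]_{2k},$$
with both terms Hermitian. Put $e_i=\min\{\mu_i,\tau_k\}$. Since $\mu_{2k+1}\le\tau_k$,
$$
\|H\|_\infty\le\tau_k,\qquad \|H\|_2\le\sqrt k\,\tau_k,\qquad \|H\|_1\le\sum_ie_i .
$$

*Centering.* Put $\zeta=|\hat\theta-\theta|$. At least $3k$ eigenvalues of $Q_0^*(L+H)Q_0$ have modulus at least $\zeta$, and $L$ has rank at most $2k$. By (G2) and (G3),
$$
\zeta\le\sigma_k(Q_0^*HQ_0)\le\frac1k\big\||H|^{1/2}Q_0\big\|_2^2
\le\frac{\||H|^{1/2}\Omega_0\|_2^2}{k\,\sigma_{6k}(\Omega_0)^2}
\le\frac Cn\|H\|_1 . \tag{A.8}
$$
In particular, $\zeta\le C\tau_k\sqrt{k/n}$. Write $B=A-\hat\theta\mathrm I=L+H'$. Then $[H']\le[H]+\zeta(1+\sqrt{n/k})\le C\tau_k$.

*Reconstruction.* Choose $V$ with $2k$ orthonormal columns so that $L=LVV^*$. The matrix
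$$
B\Omega_1(V^*\Omega_1)^\dagger V^*=L+H'\Omega_1(V^*\Omega_1)^\dagger V^*
$$
has range in the span of $Q$. Hence
$$
R:=(\mathrm I-QQ^*)B=(\mathrm I-QQ^*)\big(H'-H'\Omega_1(V^*\Omega_1)^\dagger V^*\big).
$$
By (G1) and (G3), $[R]\le C[H']$. Next,
$$
B-B'=R-Q(\Omega_2^*Q)^\dagger\Omega_2^*R .
$$
The same two facts give $[B-\tilde B]\le[B-B']\le C[R]\le C\tau_k$.

*Error estimation.* We have $Z_3-\tilde B\Omega_3=(B-\tilde B)\Omega_3$, so (G1) gives $\hat\tau\le C\tau_k$. Testing against a leading singular vector shows that
$$\|(B-\tilde B)\Omega_3\|_\infty\ge\|B-\tilde B\|_\infty\|g\|,$$
where $g$ is a standard Gaussian vector with $2k$ entries. With probability at least $0.99$, $\|g\|^2\ge k/400$. Thus
$$
2\|B-\tilde B\|_\infty\le\hat\tau\le C\tau_k .
$$

*Thresholding.* Let $m$ be the rank of $\hat B$. We have $\|B-\hat B\|_\infty\le\frac32\hat\tau$.

If $j\le m$, Weyl's inequality gives $\sigma_j(B)\ge\hat\tau/2$. If $j>m$, then $\sigma_{2j-1}(B-\hat B)\le\sigma_{j+m}(B-\hat B)\le\sigma_j(B)$. In both cases,
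$$
\sigma_{2j-1}(A-\hat A)=\sigma_{2j-1}(B-\hat B)\le3\min\{\sigma_j(B),\hat\tau\}\le Ce_j+3\zeta .
$$
It follows that $\|A-\hat A\|_\Phi\le2C\,\Phi(e)+6\zeta\,\Phi(1,\dots,1)$.

By (A.8), $\zeta$ is at most a constant times the mean of the entries of $e$. The constant vector with this mean is an average of permutations of $e$. Hence $\zeta\,\Phi(1,\dots,1)\le C\Phi(e)$, which proves (4.3).

*Fixed rank.* By Mirsky's inequality, $\hat A_r$ is a nearest psd matrix of rank at most $r$ to $\hat A$, in every unitarily invariant norm. As in [14, App. A.4],
$$
\|A-\hat A_r\|_\Phi\le\|A-\hat A\|_\Phi+\|\hat A-[\![A]\!]_r\|_\Phi\le\|A-[\![A]\!]_r\|_\Phi+2\|A-\hat A\|_\Phi .
$$
This proves (4.4). ∎

### A.6 Real Matrices

For a complex Hermitian matrix $A$, put
$$\iota(A)=\begin{bmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{bmatrix}.$$
A fixed unitary matrix conjugates $\iota(A)$ to $A\oplus\bar A$. Let $A$ be as in Theorem 4.1, and let $O$ be an independent Haar orthogonal matrix. Then $O\iota(A)O^{\mathsf T}$ is a uniformly rotated real symmetric matrix whose spectrum $\lambda'$ repeats each entry of $\lambda$ twice.

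Condition on $O$. A method of size $2nk$ for the real matrix yields a method of the same size for $A$: undo the two conjugations and keep the first block. This operation does not increase any singular value of the error. Since $\tau_{2j}(\lambda')=\tau_j(\lambda)$, the bound (4.2) shows that the real method has error at least $(c/2)\,\mathcal E_{1280k}(\lambda';\Phi)$ with probability at least $1/3$.
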